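# Projective Clustering in High Dimensions using Perceptron Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Har-Peled and Varadarajan that a near-optimal $k$-flat for $n$ points in $\mathbb{R}^d$ lies in the affine hull of a core-set of dimension-independent size, and can be found in $dn^{\mathrm{poly}(k/\varepsilon)}$ time. The proof starts from $k+1$ input points and corrects them by perceptron steps. A single potential argument gives both a core-set of size $O(k^2/\varepsilon^2)$ and a $(1+\varepsilon)$-approximation algorithm running in $dn^{O(k^3/\varepsilon^2)}$ time. The versions with outliers and with $j$ flats follow at once.

The proof needs no induction on $k$, no angles, and no nets or grids.

## 1 Introduction

Projective clustering asks for a few low-dimensional flats that pass close to all of a given set of points. Its basic case is a single flat: given a set $P$ of $n$ points in $\mathbb{R}^d$, find a $k$-flat that minimizes the *radius*, that is, the largest distance to a point of $P$. We are interested in the case where $k$ is small and $d$ is large.

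Har-Peled and Varadarajan [HV02] proved that some $O(k\varepsilon^{-5}\log(1/\varepsilon))$ points of $P$ contain in their affine hull a $k$-flat whose radius is within a factor $(1+\varepsilon)^{k+1}$ of the optimum. They also showed how to find such a flat in $dn^{O(k\varepsilon^{-5}\log(1/\varepsilon))}$ time. For the factor $1+\varepsilon$, their exponent is $O(k^6\varepsilon^{-5}\log(1/\varepsilon))$. We reprove these results and their extensions, with smaller bounds. For $0<\varepsilon\le 1$ we obtain the following.

- **Core-set:** The affine hull of some $O(k^2/\varepsilon^2)$ points of $P$ contains a $(1+\varepsilon)$-approximate $k$-flat.

- **One flat, with or without outliers:** A $(1+\varepsilon)$-approximate $k$-flat can be computed in $dn^{O(k^3/\varepsilon^2)}$ time, also when only a prescribed number of the points must be covered.

- **$j$ flats, with or without outliers:** The same holds for covering by $j$ flats, in $dn^{O(jk^3/\varepsilon^2)}$ time.

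For the factor $(1+\varepsilon)^{k+1}$, the core-set has at most $k+1+1/\varepsilon^2$ points, and the two exponents are $O(k/\varepsilon^2)$ and $O(jk/\varepsilon^2)$.

The proof in [HV02] first locates a point near the optimal flat. It then treats lines through that point, in two cases according to the diameter, and reaches $k$-flats by projecting out one direction at a time. Its algorithm searches nets built from approximate John ellipsoids.

The simplest later proof of the core-set theorem that we know of is due to Shyamalkumar and Varadarajan [SV12]; see also [KR14, Section 3]. It repeatedly shrinks the angle between a line and the optimal line, and again passes to $k$-flats by projection and induction. It gives $O(k^2\varepsilon^{-1}\log(k/\varepsilon))$ points, for every $L_\tau$ measure of fit. Each new line depends on the unknown optimum, so an algorithm requires a further argument that the line can be guessed well enough.

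For one flat and no outliers, Har-Peled and Varadarajan [HV04] and Panigrahy [Pan04] gave algorithms linear in $nd$, with a factor doubly exponential in $k^2$. Panigrahy's analysis for $k=1$ [Pan04, Section 5] is the closest to ours. It moves two points toward the two extreme projections of $P$ on the optimal axis, and tracks the sum of the two squared distances. It guesses the new positions from a mesh and the radius by binary search. For $k>1$ it refers to the techniques of [HV04].

Our potential is Panigrahy's, with $k+1$ terms. The targets are the vertices of a largest simplex among the projections of $P$ on the optimal flat. This is a classical device, known as an Auerbach basis or a barycentric spanner [AK04]. The count of steps is that of the perceptron convergence proof [Nov62], and stepping toward a far point is familiar from enclosing balls [BC03]. What we add is a correction step that treats all $k+1$ points together and depends on the optimal flat *only through $k+1$ signs*. Treating the points together removes the induction. Since signs can be enumerated, the existence proof is already the algorithm, and nothing has to be discretized.

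Section 2 defines the correction step, and Section 3 shows that few steps suffice. Section 4 deduces the algorithms and the core-set, and Section 5 concludes. The appendix, on which nothing else depends, lowers the core-set size to $O(k/\varepsilon)$ by a separate argument.

## 2 Preliminaries

We write $\mathrm{aff}(X)$ for the affine hull of $X$, and $\pi_{\mathcal F}$ for the orthogonal projection onto a flat $\mathcal F$. Point sets are finite and nonempty. Running times count arithmetic operations, and we assume $n\ge k+2$, as otherwise one flat contains all the points. Inside $O(\cdot)$, read $k$ as $1$ when $k=0$.

**Definition 2.1** A *$k$-flat* is a nonempty affine subspace of dimension at most $k$. Its *radius* with respect to $P$ is
$$\mathcal{RD}(P,\mathcal F)=\max_{p\in P}\mathrm{dist}(p,\mathcal F).$$
The smallest radius of a $k$-flat is denoted by $\mathcal{RD}_k(P)$.

Allowing dimension less than $k$ is only a convenience, since enlarging a flat never increases its radius.

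The following standard fact supplies the targets.

**Lemma 2.2** *Let $X$ be a finite subset of a $k$-flat. There are $f_0,\dots,f_k\in X$, not necessarily distinct, such that every $f\in X$ can be written as $f=\sum_i a_if_i$ with $\sum_i a_i=1$ and all $|a_i|\le 1$.*

*Proof:* Let $l=\dim\mathrm{aff}(X)$, and let $f_0,\dots,f_l\in X$ span an $l$-simplex of largest volume. Let $a_0,\dots,a_l$ be the barycentric coordinates of $f\in X$. Replacing $f_i$ by $f$ multiplies the volume by $|a_i|$, so $|a_i|\le1$. For $l<i\le k$, take $f_i=f_0$ and $a_i=0$. ■

We describe a flat by $k+1$ points that span it. To correct it, we push each of them forward or backward along a common normal.

**Definition 2.3** A *frame* is a tuple $(g_0,\dots,g_k)$ of points of $\mathbb{R}^d$, and its *flat* is $\mathcal G=\mathrm{aff}\{g_0,\dots,g_k\}$. Fix $\varepsilon>0$. The *move* by a point $p$ with signs $s_0,\dots,s_k\in\{-1,+1\}$ replaces every $g_i$ by $g_i+s_i\eta v$, where
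$$v=p-\pi_{\mathcal G}(p)\qquad\text{and}\qquad \eta=\frac{\varepsilon}{(1+\varepsilon)(k+1)}.$$

## 3 Good Moves Exist

The next lemma is the heart of the proof. As long as some point is too far from the current flat, a move by that point brings the frame closer to the targets.

**Lemma 3.1** *Let $P$ be a point set in $\mathbb{R}^d$, let $\mathcal F$ be a $k$-flat, let $r=\mathcal{RD}(P,\mathcal F)$, and let $\varepsilon>0$. From some frame consisting of points of $P$, fewer than $(k+1)^2/\varepsilon^2$ moves by points of $P$ lead to a frame whose flat $\mathcal G$ satisfies $\mathcal{RD}(P,\mathcal G)\le(1+\varepsilon)r$.*

*Proof:* Apply Lemma 2.2 to $\pi_{\mathcal F}(P)$ to obtain $f_0,\dots,f_k$. Start with points $g_i\in P$ such that $\pi_{\mathcal F}(g_i)=f_i$. The potential
$$\Phi=\sum_{i=0}^k\|f_i-g_i\|^2$$
is initially at most $(k+1)r^2$.

Let $\mathcal G$ be the flat of the current frame, and suppose that for some $p\in P$ the vector $v=p-\pi_{\mathcal G}(p)$ has length $\|v\|>(1+\varepsilon)r$. Write $f=\pi_{\mathcal F}(p)=\sum_i a_if_i$ as in Lemma 2.2, and put $g=\sum_i a_ig_i$. Since $g\in\mathcal G$ and $v$ is orthogonal to $\mathcal G$, we have $\langle v,p-g\rangle=\|v\|^2$. Using $|a_i|\le1$ and $\|p-f\|\le r$, we get
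$$
\begin{aligned}
\sum_i|\langle v,f_i-g_i\rangle|\;&\ge\;\langle v,f-g\rangle\;=\;\|v\|^2-\langle v,p-f\rangle\\
&\ge\;\|v\|^2-r\|v\|\;\ge\;\frac{\varepsilon}{1+\varepsilon}\|v\|^2\;=\;(k+1)\eta\|v\|^2 .
\end{aligned}
$$
Make the move by $p$ in which $s_i$ is the sign of $\langle v,f_i-g_i\rangle$, taking either sign for zero. It decreases $\Phi$ by
$$
2\eta\sum_i|\langle v,f_i-g_i\rangle|-(k+1)\eta^2\|v\|^2\;\ge\;(k+1)\eta^2\|v\|^2\;>\;\frac{\varepsilon^2r^2}{k+1}.
$$

Repeat this while such a point $p$ exists. As $\Phi\ge0$, after $t\ge1$ moves we have $t\varepsilon^2r^2/(k+1)<(k+1)r^2$. This forces $r>0$ and $t<(k+1)^2/\varepsilon^2$. When the process stops, every point of $P$ is within $(1+\varepsilon)r$ of $\mathcal G$. ■

## 4 Algorithms

A move is specified by a point and $k+1$ signs, and carrying it out requires neither $\mathcal F$ nor $r$. We can therefore try all short sequences of moves. In this section $\varepsilon>0$ is arbitrary, and
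$$T=\left\lfloor (k+1)^2/\varepsilon^2\right\rfloor,\qquad \nu=k+1+(k+2)T.$$
For $\varepsilon\le1$ we have $T=O(k^2/\varepsilon^2)$ and $\nu=O(k^3/\varepsilon^2)$.

**Theorem 4.1** *Given a set $P$ of $n$ points in $\mathbb{R}^d$, one can compute in $dn^{O(\nu)}$ time a list $L$ of at most $2n^{\nu}$ $k$-flats with the following property: for every nonempty $P'\subseteq P$, some $\mathcal G\in L$ satisfies*
$$\mathcal{RD}(P',\mathcal G)\le(1+\varepsilon)\mathcal{RD}_k(P').$$
*Each flat of $L$ is computed from at most $k+1+T$ points of $P$. In particular, a $(1+\varepsilon)$-approximate $k$-flat for $P$ can be found in $dn^{O(\nu)}$ time.*

*Proof:* Start from each of the $n^{k+1}$ frames consisting of points of $P$, and perform every sequence of at most $T$ moves by points of $P$. Let $L$ consist of the flats of all the resulting frames. There are $2^{k+1}n\le n^{k+2}$ choices for a move, so $|L|\le 2n^\nu$. Each move costs one projection, which takes $O(dk^2)$ time. Among the sequences tried is the one given by Lemma 3.1 for $P'$ and its optimal flat. For the last claim, return the flat of $L$ of smallest radius with respect to $P$. ■

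Since one list serves all subsets of $P$, it also handles outliers and several flats. For $1\le m\le n$, let the *$m$-radius* of a collection of flats be the least $r$ such that at least $m$ points of $P$ lie within distance $r$ of their union. The case $m=n$ is the problem without outliers.

**Theorem 4.2** *Given a set $P$ of $n$ points in $\mathbb{R}^d$ and integers $j\ge1$ and $1\le m\le n$, one can compute in $dn^{O(j\nu)}$ time $j$ $k$-flats whose $m$-radius is at most $1+\varepsilon$ times the smallest possible.*

*Proof:* Return the $j$-tuple in $L^j$ of smallest $m$-radius. To see that it is good, let $\mathcal F_1,\dots,\mathcal F_j$ be optimal, with $m$-radius $r$, and let $P_i$ be the set of points of $P$ within distance $r$ of $\mathcal F_i$. By Theorem 4.1, some $\mathcal G_i\in L$ is within $(1+\varepsilon)r$ of every point of $P_i$. The sets $P_i$ together contain at least $m$ points. ■

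The core-set consists of the points used along the way.

**Theorem 4.3** *Every point set $P\subseteq\mathbb{R}^d$ has a subset $Q$ of at most $k+1+T$ points such that $\mathrm{aff}(Q)$ contains a $k$-flat $\mathcal G$ with $\mathcal{RD}(P,\mathcal G)\le(1+\varepsilon)\mathcal{RD}_k(P)$.*

*Proof:* Apply Lemma 3.1 to an optimal flat, and let $Q$ consist of the initial frame and the points used in the moves. If a frame lies in $\mathrm{aff}(Q)$ and $p\in Q$, then $p-\pi_{\mathcal G}(p)$ is parallel to $\mathrm{aff}(Q)$. Hence the frame never leaves $\mathrm{aff}(Q)$. ■

If $\dim\mathrm{aff}(P)\ge k$, we may take $\mathcal G$ of dimension exactly $k$ by enlarging it inside $\mathrm{aff}(Q)$. Should $\mathrm{aff}(Q)$ have dimension less than $k$, first replace $Q$ by $k+1$ affinely independent points of $P$ whose affine hull contains $Q$.

**Remark 4.4** Theorems 4.1–4.4 of [HV02] are stated with the factor $(1+\varepsilon)^{k+1}$. To obtain them, use the theorems above with $(k+1)\varepsilon$ in place of $\varepsilon$. The factor becomes $1+(k+1)\varepsilon\le(1+\varepsilon)^{k+1}$, and $T=\lfloor1/\varepsilon^2\rfloor$. Thus the core-set has at most $k+1+1/\varepsilon^2$ points, and $\nu=O(k/\varepsilon^2)$ for $\varepsilon\le1$. In [HV02] both quantities are $O(k\varepsilon^{-5}\log(1/\varepsilon))$.

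## 5 Conclusions

We derived the core-set theorem for $k$-flats and the algorithms built on it from one lemma, whose proof uses only a largest simplex and the expansion of a square. Two questions remain.

- Without outliers, each move for a single flat can use the farthest point, so only the initial frame and the signs need to be guessed. Can the initial frame be chosen greedily, giving an equally short proof of a linear running time as in [HV04, Pan04]?

- Can a varying step length reduce the number of moves to $\mathrm{poly}(k)/\varepsilon$?

## A Smaller Core Sets

The bound of [SV12] depends better on $\varepsilon$ than Theorem 4.3 does. The following theorem improves on both. As it controls each distance separately, it applies to every $L_\tau$ measure of fit, and gives the size $O(k/\varepsilon)$ that Kerber and Raghvendra asked about [KR14, Section 3]; see also [WY24, Question 1.11]. The proof is an exchange argument of the kind used for determinant maximization [MSTX19], with a least-squares residual added to the objective.

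**Theorem A.1** *Let $P$ be a point set in $\mathbb{R}^d$, let $\mathcal F$ be a $k$-flat, and let $\varepsilon>0$. There are a subset $Q\subseteq P$ of at most $k+\lceil (k+1)/\ln(1+\varepsilon)\rceil$ points and a $k$-flat $\mathcal G\subseteq\mathrm{aff}(Q)$ such that $\mathrm{dist}(p,\mathcal G)\le(1+\varepsilon)\,\mathrm{dist}(p,\mathcal F)$ for all $p\in P$.*

*Proof:* Fix $\delta>0$ and put $r_p=\max(\mathrm{dist}(p,\mathcal F),\delta)$. It suffices to achieve $\mathrm{dist}(p,\mathcal G)\le(1+\varepsilon)r_p$. Indeed, along a suitable sequence $\delta\to0$ the set $Q$ is constant, and the flats, which all meet a fixed ball, converge.

Let $l-1\le k$ be the dimension of $\mathrm{aff}(\pi_{\mathcal F}(P))$. Let $x_p\in\mathbb{R}^l$ be the barycentric coordinates of $\pi_{\mathcal F}(p)$ in a fixed affine basis of this flat. The vectors $x_p$ span $\mathbb{R}^l$, and $\mathbf 1^{\top}x_p=1$. Put $u_p=x_p/r_p$ and $y_p=p/r_p$. For a multiset $S$ of points of $P$, define
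$$M_S=\sum_{q\in S}u_qu_q^{\top},\qquad R(S)=\min_{A\in\mathbb{R}^{d\times l}}\sum_{q\in S}\|y_q-Au_q\|^2,\qquad \Psi(S)=\ln\det M_S+R(S),$$
where $\ln 0=-\infty$. Taking the affine basis as the columns of $A$ shows that $R(S)\le|S|$. When $M_S$ is invertible, the minimum is attained at $A_S=\big(\sum_{q\in S}y_qu_q^{\top}\big)M_S^{-1}$.

Let $b=l-1+\lceil l/\ln(1+\varepsilon)\rceil$, and let $S$ maximize $\Psi$ among multisets of size $b$. Since $b\ge l$, the maximum is finite and $M_S$ is invertible. Let $Q$ be the set of points in $S$, and let
$$\mathcal G=\{A_Sx:\mathbf 1^{\top}x=1\}.$$
This is a $k$-flat. It lies in $\mathrm{aff}(Q)$, because $A_Sx$ is a combination of the points $q\in S$ with coefficients $(\mathbf 1^{\top}u_q)\,u_q^{\top}M_S^{-1}x$, and these sum to $\mathbf 1^{\top}x$.

Fix $p\in P$ and let $U=S+p$. For $q\in U$, put $h_q=u_q^{\top}M_U^{-1}u_q$ and $e_q=y_q-A_Uu_q$. Then $\sum_q h_q=l$ and $\sum_q\|e_q\|^2=R(U)\le b+1$. Also $\det M_{U-q}=(1-h_q)\det M_U$, so $h_q\le1$ and $h_p<1$. When $h_q<1$, the usual deletion formulas of least squares hold:
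$$y_q-A_{U-q}u_q=\frac{e_q}{1-h_q},\qquad R(U)-R(U-q)=\frac{\|e_q\|^2}{1-h_q}.$$
To check them, note that the objective for $U-q$ at $A_U+B$ equals $R(U)+\mathrm{tr}(BM_UB^{\top})-\|e_q-Bu_q\|^2$, whose gradient vanishes at $B=-e_qu_q^{\top}M_U^{-1}/(1-h_q)$.

Let $c=\Psi(U)-\Psi(S)$. If $h_q<1$, the maximality of $S$ gives
$$c\le\Psi(U)-\Psi(U-q)=-\ln(1-h_q)+\frac{\|e_q\|^2}{1-h_q}\le\frac{h_q+\|e_q\|^2}{1-h_q}.$$
So $(1-h_q)c\le h_q+\|e_q\|^2$, which is also true when $h_q=1$. Summing over $q\in U$ yields $(b+1-l)c\le b+1+l$. Therefore
$$c-1\le\frac{2l}{b+1-l}\le2\ln(1+\varepsilon).$$

Finally, let $E=\|y_p-A_Su_p\|$ and $z=(1-h_p)E^2$. The deletion formulas for $q=p$ give $c=z-\ln(1-h_p)$. Since $z\le\exp(z-1)$, we obtain $E^2\le\exp(c-1)\le(1+\varepsilon)^2$. Hence $\mathrm{dist}(p,\mathcal G)\le\|p-A_Sx_p\|=r_pE\le(1+\varepsilon)r_p$. ■
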